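\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of a Corrected Structural Result for Decentralized Stochastic Control with Word-of-Mouth Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Dave and Malikopoulos on teams with finite alphabets and a finite horizon whose agents relay data over a network with delays. The theorem asserts that optimal prescriptions can be chosen as functions of a nested family of information states. As stated, it is false, and we give a counterexample with two agents and three time steps. We prove that it becomes true once the information states are supplemented by a bounded set of recent data, which we call the residual information. No item of this set can be omitted in general. Hence the original statement holds for all systems on a given indexed network and horizon exactly when the relevant residual information is empty. The positive result follows from one exchange argument applied to the lexicographically first optimal strategy.
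\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the members of a team learn of each other's observations only after a delay, each of them acts on a different record of the past. These records grow with time. A structural result identifies a summary of them that can be used without loss of optimality.

Dave and Malikopoulos \cite{DM} proposed such a summary for networks in which data pass from neighbor to neighbor. They attach to each agent $k$ a belief $\Pi_t^k$, conditioned on the data shared by agents $1,\dots,k$. Their main result \cite[Theorem~1]{DM} implies that agent $k$ needs these shared data only through $\Pi_t^k,\dots,\Pi_t^K$, where $K$ is the number of agents.\footnote{We refer to the version of \cite{DM} that proves Theorem~1 through the two-stage and three-stage lemmas of its Appendices C and D.}

In this paper, we seek a short proof of that result. \emph{No proof at full strength is possible, because the result is false on some networks.} We therefore determine the networks on which it is true and the data that must be added on the others. One argument proves both positive statements.

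\subsection{Related Work}

For teams that pool their data after a fixed delay, Witsenhausen \cite{W71} asserted that a belief about the delayed state can replace the pooled data. Varaiya and Walrand \cite{VW} proved this for a delay of one step and showed that it fails for longer delays. We find a similar dichotomy for the different assertion in \cite{DM}.

The common information approach of Nayyar, Mahajan, and Teneketzis \cite{NMT11,NMT13} compresses the data known to all agents into a belief on the state and the private data. The case $k=K$ of our Theorem~\ref{thm:main} is their structural result. The idea of optimizing separately for each realization of shared data also comes from this approach. Recent work on delayed sharing \cite{CGD} uses both private and common beliefs, while keeping the private data as an argument of the control law.

The prescription approach of \cite{DM,DM20} is the closest earlier work, and we take our model and information states from it. Its proof starts from the common information theorem and combines recursions for the beliefs with inductions over agents and stages. Later papers \cite{DM21,DVM} treat two agents, the second of whom never receives data that the first held earlier. Our counterexample does not apply to those models. We know of no earlier counterexample to, or correction of, \cite[Theorem~1]{DM}.

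Our exchange argument is in the spirit of Blackwell's elimination of irrelevant information \cite{B}, and lexicographic tie-breaking is a standard device. Our counterexample embeds in a control system the triangle instance of Witsenhausen's zero-error coding problem with side information \cite{W76}. Y\"uksel \cite{Y} has also used signaling to disprove a belief-based structure, in multi-terminal causal coding.

\subsection{Contributions}

We work with finite alphabets and a finite horizon, as in \cite{DM}, and establish three results.
\begin{enumerate}
\item The structural form of \cite{DM} holds on every network once the \emph{residual information} is added to the information states (Theorem~\ref{thm:main}). The proof is self-contained. It needs no dynamic program, no filtering equation, and no appeal to the common information theorem.
\item For each item of residual information, there is a system in which omitting that item loses optimality (Theorem~\ref{thm:sharp}).
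\item The original statement holds for all systems on an indexed network, with a given horizon, if and only if the relevant residual information is empty (Corollary~\ref{cor:iff}). This condition is met by the three-agent example of \cite{DM}.
\end{enumerate}

\subsection{A Two-Agent System}\label{sec:example}

Consider two agents, a delay of two steps in each direction, and times $t=0,1,2$. Let $Q$ be uniform on $\mathbb{Z}_3$, and let the sensor noise $N$ be an independent fair bit. Agent $1$ observes
\[
Y_0^1=Q+N \pmod 3,\qquad Y_1^1=Q,
\]
and chooses a bit $U_1^1$. The state is $X_0=X_1=(Q,0)$ and $X_2=(Q,U_1^1)$. Agent $2$ observes only constants until time $2$, when she observes the bit $U_1^1$. At that time she also receives $Y_0^1$, but not $Y_1^1$. She must then guess $Q$, and an error costs $1$.

The optimal cost is $0$: agent $1$ sends $N=Y_0^1-Y_1^1$, and agent $2$ subtracts it from $Y_0^1$.

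The structural form of \cite{DM}, recalled in Section~\ref{sec:claim}, requires $U_1^1$ to be a function of $(\Pi_1^1,\Pi_1^2)$. Here $\Pi_1^1$ is the belief of agent $1$ about $X_1$ and the constant memory of agent $2$, so it is a function of $Q$. The belief $\Pi_1^2$ is not random, since no data are shared at time $1$. Thus $U_1^1=\phi(Q)$ for some $\phi:\mathbb{Z}_3\to\{0,1\}$. Two of the three values of $Q$ have the same image, so $\phi(x)=\phi(x+1)$ for some $x$. Agent $2$ cannot distinguish $(Q,N)=(x,1)$ from $(Q,N)=(x+1,0)$. Every strategy of this form therefore costs at least $1/6$.

Once $Y_1^1$ is known, the observation $Y_0^1$ says nothing more about the state. It still matters, because another agent will have to act on it without knowing $Y_1^1$.

\subsection{Organization}

Section II specifies the model. Section III recalls the prescriptions and the assertion of \cite{DM}, and defines the residual information. Section IV contains the results, and Section V compares them with earlier ones. Section VI concludes, and the Appendix proves Theorem~\ref{thm:sharp}.

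\section{Problem Formulation}

\subsection{Network Description}

The agents $\mathcal{K}=\{1,\dots,K\}$ are the vertices of a directed graph whose links carry positive integer delays. Let $d^{[j,k]}$ be the least total delay of a path from $j$ to $k$, with $d^{[k,k]}=0$.

\subsection{System Description}

For $t=0,\dots,T$, the state and the observations satisfy
\begin{equation}\label{eq:dyn}
X_{t+1}=f_t(X_t,U_t^{1:K},W_t),\quad Y_t^k=h_t^k(X_t,V_t^k),
\end{equation}
where $U_t^k\in\mathcal{U}^k$ is the action of agent $k$. The cost at time $t$ is $c_t(X_t,U_t^{1:K})$. By a \emph{system} on a given network and horizon, we mean a choice of the alphabets, of the functions $f_t,h_t^k,c_t$, and of the distributions of $X_0,W_t,V_t^k$.

\subsection{Assumptions}

The following assumptions, all made in \cite{DM}, hold throughout.

\begin{assumption}
The network is fixed and strongly connected. The agents know both the network and the system.
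\end{assumption}

\begin{assumption}\label{as:indep}
All alphabets are finite, and the variables $X_0$, $W_t$, $V_t^k$, for $0\le t\le T$ and $k\in\mathcal{K}$, are mutually independent.
\end{assumption}

\subsection{Information Structure of the System}

At time $r$, agent $j$ creates the \emph{packet} $I_r^j=(Y_r^j,U_{r-1}^j)$, where $I_0^j=Y_0^j$. The \emph{memory} of agent $k$ is
\[
M_t^k=\{I_r^j:\ j\in\mathcal{K},\ 0\le r\le t-d^{[j,k]}\}.
\]
Set operations on packets refer to their labels $(j,r)$, and a set of packets also denotes the random vector of their values. Memories increase with time, and the triangle inequality gives
\begin{equation}\label{eq:triangle}
M_t^k\subseteq M^m_{t+d^{[k,m]}}.
\end{equation}

A \emph{strategy} $\boldsymbol{g}$ is a family of control laws $U_t^k=g_t^k(M_t^k)$, each defined on the full product of the alphabets of its arguments. The team minimizes
\[
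\mathcal{J}(\boldsymbol{g})=\mathbb{E}^{\boldsymbol{g}}\Big[\sum_{t=0}^T c_t(X_t,U_t^{1:K})\Big].
\]
There are finitely many strategies, so an optimal one exists.

\section{Prescriptions and Residual Information}

\subsection{Prescriptions and Information States}\label{sec:claim}

Following \cite{DM}, define the \emph{accessible} and \emph{inaccessible information} by
\[
A_t^k=\bigcap_{j=1}^k M_t^j,\qquad L_t^{[i,k]}=M_t^i\setminus A_t^k\quad(i\le k).
\]
Thus $A_t^1\supseteq\dots\supseteq A_t^K$. For $k,i\in\mathcal{K}$, let $\ell=\max\{k,i\}$. The \emph{prescription} of agent $k$ for agent $i$ is
\[
\Gamma_t^{[k,i]}=g_t^i(A_t^\ell,\cdot\,),
\]
a map from the values of $L_t^{[i,\ell]}$ to $\mathcal{U}^i$. The sets $A_t^\ell$ and $L_t^{[i,\ell]}$ partition $M_t^i$. Specifying all prescriptions of agent $k$ as functions of the accessible information is therefore the same as specifying $\boldsymbol{g}$, and the two descriptions have the same cost.

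\begin{definition}[\cite{DM}]
The \emph{equivalent state} and the \emph{information state} of agent $k$ are
\begin{align*}
S_t^k&=\{X_t\}\cup\bigcup_{i\in\mathcal{K}}L_t^{[i,\max\{k,i\}]},\\
\Pi_t^k&=\mathbb{P}^{\boldsymbol{g}}(S_t^k\in\cdot\mid A_t^k).
\end{align*}
\end{definition}

In \cite{DM}, the conditioning also includes the past prescriptions of agent $k$. These are functions of $A_t^k$, so the two definitions agree.

For a given agent $k$, \cite[Theorem~1]{DM} asserts that some optimal strategy satisfies
\begin{equation}\label{eq:claim}
\Gamma_t^{[k,i]}=\psi_t^{[k,i]}(\Pi_t^{\ell:K}),\qquad \ell=\max\{k,i\},
\end{equation}
for all $t$ and $i$, where $\Pi_t^{\ell:K}=(\Pi_t^\ell,\dots,\Pi_t^K)$. All such identities are understood almost surely.

\begin{remark}
The wording in \cite{DM} could be read as requiring \eqref{eq:claim} of every optimal strategy. We use the weaker reading, which is the one stated in \cite{DM20}. Section~\ref{sec:example} refutes both.
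\end{remark}

\subsection{Residual Information}

Fix $t$ and $k$. Call a pair $(s,m)$, with $t\le s\le T$ and $m\in\mathcal{K}$, \emph{informed} if $A_t^k\subseteq M_s^m$, and \emph{uninformed} otherwise. Let
\[
E_t^k=A_t^k\setminus\bigcup_{m>k}M_t^m
\]
be the set of packets held at time $t$ by agents $1,\dots,k$ and by nobody else.

\begin{definition}
The \emph{residual information} $R_t^k$ consists of the packets of $E_t^k$ that belong to $M_s^m$ for some uninformed pair $(s,m)$.
\end{definition}

In words, a packet of $E_t^k$ is residual if some agent receives it before she has all of $A_t^k$. Which packets are residual depends only on the delays, the indexing, and $T$. For $k=K$ every pair is informed, so $R_t^K=\emptyset$. In Section~\ref{sec:example}, $R_1^1=\{Y_0^1\}$.

\section{Results}

\subsection{Properties of the Information States}

We first record which packets the equivalent state contains.

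\begin{lemma}\label{lem:sets}
(a) Every packet created by time $t$ lies in $A_t^k\cup S_t^k$.

(b) If $k<K$, then $A_t^k\setminus A_t^{k+1}\subseteq S_t^k\cup E_t^k$.
\end{lemma}

\begin{proof}
(a) The packet lies in the memory $M_t^j$ of its creator. If it is not in $A_t^k$, then it lies in $L_t^{[j,\max\{k,j\}]}$.

(b) A packet of $A_t^k\setminus A_t^{k+1}$ outside $E_t^k$ lies in $M_t^m$ for some $m>k$. It is not in $A_t^m\subseteq A_t^{k+1}$, so it lies in $L_t^{[m,m]}$.
\end{proof}

\begin{definition}
Let $a$ be a value of $A_t^k$. The \emph{continuation} $C_t^k(a)$ of a strategy $\boldsymbol{g}$ is the family of laws $g_s^m$, for $t\le s\le T$ and $m\in\mathcal{K}$, with the arguments in $M_s^m\cap A_t^k$ frozen at their values in $a$.
\end{definition}

The $(s,m)$ component of a continuation is a map from the values of $M_s^m\setminus A_t^k$ to $\mathcal{U}^m$. Continuations at different values $a$ thus belong to the same finite set.

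\begin{lemma}\label{lem:cost}
For each $t$ and $k$, there is a function $F$ such that, for every strategy $\boldsymbol{g}$ and every $a$ of positive probability,
\[
\mathbb{E}^{\boldsymbol{g}}\Big[\sum_{s=t}^T c_s(X_s,U_s^{1:K})\,\Big|\,A_t^k=a\Big]=F\big(\pi,C_t^k(a)\big),
\]
where $\pi$ is the value of $\Pi_t^k$ on $\{A_t^k=a\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sets}(a), each argument of the continuation is either part of $S_t^k$ or a packet created after time $t$. Also, $S_t^k$ contains $X_t$. Hence, by running \eqref{eq:dyn} forward, we obtain all states and actions from time $t$ onward from $S_t^k$, the continuation, and the noises $(W_{t:T},V_{t+1:T}^{1:K})$, with no further use of $a$. These noises are independent of $(A_t^k,S_t^k)$ by Assumption~\ref{as:indep}. Let $F$ be the average of the resulting cost over the noises and over $S_t^k\sim\pi$.
\end{proof}

\subsection{Structural Results}

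A strategy is a table that assigns an action to each \emph{entry} $(s,m,\mu)$, where $\mu$ is a value of $M_s^m$. Fix an order on the packets and on each alphabet. List the entries by $s$, then by $m$, and then lexicographically by $\mu$. Each strategy is now a word. Let $\boldsymbol{g}^*$ be the optimal strategy that comes first in dictionary order.

\begin{theorem}\label{thm:main}
Under $\boldsymbol{g}^*$, for every $t$ and all $k,i\in\mathcal{K}$, there is a function $\psi_t^{[k,i]}$ such that
\begin{equation}\label{eq:main}
\Gamma_t^{[k,i]}=\psi_t^{[k,i]}(\Pi_t^{\ell:K},R_t^{\ell:K}),\qquad \ell=\max\{k,i\}.
\end{equation}
In particular, $U_t^k$ is a function of $(\Pi_t^{k:K},R_t^{k:K},L_t^{[k,k]})$.
\end{theorem}

\begin{proof}
Fix $t$, and let $C^k=C_t^k(A_t^k)$ be the continuation of $\boldsymbol{g}^*$. Split it as $C^k=(C_+^k,C_-^k)$, where $C_+^k$ collects the informed components and $C_-^k$ the uninformed ones.

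\emph{Step 1. $C_+^k$ is a function of $(\Pi_t^k,C_-^k)$.}
Fix a value $a$ of $A_t^k$ of positive probability, and let $\pi,\gamma_+,\gamma_-$ be the corresponding values of $\Pi_t^k,C_+^k,C_-^k$. The family $\gamma_+$ occupies the entries $(s,m,\mu)$ for which $(s,m)$ is informed and $\mu$ extends $a$. These entries are consulted only from time $t$ onward, and only on the event $\{A_t^k=a\}$. By Lemma~\ref{lem:cost}, overwriting them with any other family $\gamma$ changes $\mathcal{J}$ by
\[
\mathbb{P}(A_t^k=a)\big[F(\pi,(\gamma,\gamma_-))-F(\pi,(\gamma_+,\gamma_-))\big].
\]
By the choice of $\boldsymbol{g}^*$, the family $\gamma_+$ is therefore the first minimizer of $\gamma\mapsto F(\pi,(\gamma,\gamma_-))$ in dictionary order. This order does not depend on $a$, because the entries in question are listed by $s$, $m$, and the unfrozen coordinates of $\mu$. So $(\pi,\gamma_-)$ determines $\gamma_+$.

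\emph{Step 2. For $k<K$, $C_-^k$ is a function of $(\Pi_t^k,R_t^k,C^{k+1})$.}
An uninformed component $(s,m)$ of $C^k$ is obtained from the same component of $C^{k+1}$ by also freezing the packets in $M_s^m\cap(A_t^k\setminus A_t^{k+1})$. By Lemma~\ref{lem:sets}(b), each of these packets lies in $S_t^k$ or in $E_t^k$. In the first case, it lies in both $S_t^k$ and $A_t^k$, so its marginal under $\Pi_t^k$ is the point mass at its value. In the second case, it lies in $R_t^k$ by definition.

\emph{Step 3.}
The family $C_-^K$ is empty, so Step 1 shows that $C^K$ is a function of $\Pi_t^K$. For $k<K$, Steps 1 and 2 show that $C^k$ is a function of $(\Pi_t^k,R_t^k,C^{k+1})$. By substitution, $C^\ell$ is a function of $(\Pi_t^{\ell:K},R_t^{\ell:K})$ for every $\ell$. Finally, $\Gamma_t^{[k,i]}$ is the $(t,i)$ component of $C^\ell$ for $\ell=\max\{k,i\}$, and $U_t^k=\Gamma_t^{[k,k]}(L_t^{[k,k]})$.
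\end{proof}

\begin{remark}
Agent $k$ can evaluate \eqref{eq:main}, since its arguments are functions of $A_t^k$. Acting according to \eqref{eq:main} alters $\boldsymbol{g}^*$ only at memories of probability zero. The resulting strategy therefore generates the same information states that it uses.
\end{remark}

The next result shows that no residual packet can be omitted, even if the agent may use every other packet in her memory.

\begin{theorem}\label{thm:sharp}
Fix an indexed network and a horizon, and let $p\in R_t^k$. There is a system with six states and optimal cost $0$ in which $\mathcal{J}(\boldsymbol{g})\ge1/6$ for every strategy $\boldsymbol{g}$ that makes $U_t^k$ a function of $\Pi_t^{k:K}$ and $M_t^k\setminus\{p\}$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Together, the two theorems give the exact scope of \cite[Theorem~1]{DM}.

\begin{corollary}\label{cor:iff}
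Fix an indexed network, a horizon $T$, and an agent $k$. The following are equivalent.
\begin{enumerate}
\item Every system has an optimal strategy that satisfies \eqref{eq:claim} for all $t$ and $i$.
\item $R_t^\ell=\emptyset$ for all $t\le T$ and all $\ell\ge k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under 2), equation \eqref{eq:main} is \eqref{eq:claim}. Conversely, let $p\in R_t^\ell$ with $\ell\ge k$. Taking $i=\ell$ in \eqref{eq:claim} makes $U_t^\ell$ a function of $\Pi_t^{\ell:K}$ and $L_t^{[\ell,\ell]}\subseteq M_t^\ell\setminus\{p\}$. In the system of Theorem~\ref{thm:sharp}, no such strategy is optimal.
\end{proof}

\subsection{Illustrative Examples}

\emph{1) A hub.} Suppose that $d^{[1,m]}=1$ for all $m>1$. By \eqref{eq:triangle}, $A_t^k\subseteq M_t^1\subseteq M_{t+1}^m$ for all $k$ and $m$. An uninformed pair thus has $s=t$ and $m>k$, and its memory contains no packet of $E_t^k$. All residual sets are empty, and \eqref{eq:claim} holds. This covers the three-agent example in \cite[Section~III-B]{DM}.

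\emph{2) A line.} Suppose that $d^{[j,m]}=|j-m|$, and let $k<K$. A packet of $E_t^k$ was created by an agent $j\le k$, and at time $t$ it has reached agent $k$ but not agent $k+1$. It therefore reaches an agent $m>k$ at time $t+m-k$. By \eqref{eq:triangle}, all of $A_t^k$ has arrived by then. Again all residual sets are empty, so \eqref{eq:claim} holds even though the delays can be large.

\emph{3) Slow links.} Suppose that $K\ge2$ and $2\le\min_{m>1}d^{[1,m]}\le T$. Then $I_0^1\in E_1^1$, and this packet reaches a nearest agent one step before $I_1^1$ does. Hence $R_1^1\ne\emptyset$, and \eqref{eq:claim} fails for agent $1$ in some system.

By the first and third examples, when $K=2$ the assertion for agent $1$ holds for all systems and horizons if and only if $d^{[1,2]}=1$. The same is true when $K\ge2$ and all delays between distinct agents are equal.

\section{Comparison with Earlier Structural Results}

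\subsection{The Prescription Approach}

The argument in \cite{DM} fails in Step 4.3 of its Appendix D. The future cost there depends on the states $S_1^k,\dots,S_1^K$, which include the packets in $A_1^k\setminus A_1^K$. These packets are known once $A_1^k$ is given, and they are then dropped from the expression for the cost. However, the cost can still depend on their values, which $\Pi_1^{k:K}$ need not record. In Section~\ref{sec:example}, the value that is lost is $Y_0^1$.

The same example refutes \cite[Theorem~2]{DM}, which is the control law version of \eqref{eq:claim}. It also refutes \cite[Theorem~3]{DM}, whose connection terms are marginals of the information states. On the other hand, $R_T^k=\emptyset$ on every network, so the form \eqref{eq:claim} can always be attained at the final time.

\subsection{The Common Information Approach}

For $k=K$, Theorem~\ref{thm:main} gives $\Gamma_t^{[K,i]}=\psi_t^{[K,i]}(\Pi_t^K)$, as in \cite{NMT11,NMT13}. That form lets the action of agent $k$ depend on all of $L_t^{[k,K]}$. Theorem~\ref{thm:main} retains only the subset $L_t^{[k,k]}\cup R_t^k\cup\dots\cup R_t^K$, and the other packets enter through the information states.

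Let $D=\max_{j,k}d^{[j,k]}$. Every packet created by time $t-D$ lies in $A_t^K$, while $S_t^k$, $L_t^{[k,k]}$, and $R_t^k$ are disjoint from $A_t^K$. Together, these sets contain at most $KD$ packets. The domains in Theorem~\ref{thm:main} are therefore bounded in size, uniformly in $t$ and $T$, which was the aim of \cite{DM}.

\section{Discussion and Concluding Remarks}

In this paper, we showed that the nested information states of \cite{DM} can omit data that matter only because a less informed agent will receive them later. For finite systems, restoring the residual information repairs the theorem, and none of that information can be left out in general.

Our results concern the form of an optimal strategy, and we make no claim about the effort needed to compute one. The residual sets depend on the indexing of the agents, so it would be useful to know how to choose an indexing that makes them small. An extension to infinite alphabets would require a replacement for the first optimal strategy.

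\section*{Appendix\\Proof of Theorem \ref{thm:sharp}}

Since $p\in R_t^k$, there are a pair $(s,m)$ with $t\le s\le T$ and a packet $q\in A_t^k$ such that $p\in M_s^m$ and $q\notin M_s^m$. The pair is uninformed, so $m>k$. Since $p\in E_t^k$, we have $p\notin M_t^m$, and so $s>t$.

\emph{Step 1. The system.}
Let $Q$ be uniform on $\mathbb{Z}_3$. The state is $X_\tau=(Q,B_\tau)\in\mathbb{Z}_3\times\{0,1\}$, where $B_0=0$, $B_{t+1}=U_t^k$, and $B_{\tau+1}=B_\tau$ for $\tau\ne t$. The observations take values in $\mathbb{Z}_3$ and are defined as follows.
\begin{itemize}
\item The observation in $q$ is $Q$.
\item The observation in $p$ is $Q+N$, where its sensor noise $N$ is uniform on $\{0,1\}$.
\item $Y_s^m=B_s$, and every other observation is $0$.
\end{itemize}
The packets $p$, $q$, and $I_s^m$ are distinct, so these rules are consistent. Let $\mathcal{U}^k=\{0,1\}$ and $\mathcal{U}^m=\mathbb{Z}_3$, and let all other action sets be $\{0\}$. One unit of cost is charged if $U_s^m\ne Q$. One unit is also charged for each nonzero action other than $U_t^k$ and $U_s^m$.

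\emph{Step 2. The optimal cost is $0$.}
Agent $k$ holds $p$ and $q$ at time $t$, so she can choose $U_t^k=N$. Agent $m$ holds $p$ at time $s$, so she can choose $U_s^m=(Q+N)-Y_s^m=Q$. All other actions are set to $0$.

\emph{Step 3. The lower bound.}
The total cost is a nonnegative integer determined by the six equally likely values of $(Q,N)$. It therefore suffices to rule out a strategy of the stated form with cost $0$.

Under such a strategy, all actions other than $U_t^k$ and $U_s^m$ vanish. Hence $X_t$, and every packet other than $p$ created by time $t$, is a function of $Q$. In particular, so is $M_t^k\setminus\{p\}$.

Because $p\in E_t^k$, it lies neither in $L_t^{[i,k]}$ for $i\le k$ nor in $M_t^i$ for $i>k$. Thus $p\notin S_t^k$, and $p\notin A_t^\ell$ for $\ell>k$. It follows that, for $\ell>k$, both $A_t^\ell$ and $\Pi_t^\ell$ are functions of $Q$. It also follows that $S_t^k$ is a function of $Q$. Since $q\in A_t^k$ reveals $Q$, the belief $\Pi_t^k$ is the point mass at $S_t^k$, and so it too is a function of $Q$.

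We conclude that $U_t^k=\phi(Q)$ for some $\phi:\mathbb{Z}_3\to\{0,1\}$. Choose $x$ with $\phi(x)=\phi(x+1)$. The memory $M_s^m$ does not contain $q$, so it is a function of $(Q+N,U_t^k)$. It therefore takes the same value at $(Q,N)=(x,1)$ and at $(Q,N)=(x+1,0)$. The action $U_s^m$ differs from $Q$ at one of these two outcomes, a contradiction. \hfill$\square$

\end{document}
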